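# Symmetry-based guarantees for arbitrarily trained neural networks in Bayesian optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Bayesian optimization with randomized neural surrogates typically assume that a nonconvex loss is minimized globally, or that the network is wide enough to behave linearly. We show that exploration needs neither assumption. We study greedy optimization of a model trained with a random prior function and perturbed labels. For any smooth architecture and any full-batch first-order trainer with slightly noisy evaluations, the surrogate's error given adaptively collected data is within a constant Gaussian shift of a sign-symmetric random function. The surrogate is therefore optimistic with probability at least $1/7$, wherever training ends. On arbitrary domains, this gives regret $\widetilde O(\gamma^{3/2}\sqrt T)$, where $\gamma$ is an information gain, plus a term in the observable excess training loss. For analytic networks with all weights trained, we obtain regret $\widetilde O(\sqrt T)$ at width polylogarithmic in the horizon $T$. The results extend to likelihood-free optimization with relabeled observations and, with repeated queries, to arbitrary regression algorithms.

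## 1 Introduction

A common way to use a neural network in Bayesian optimization (BO) is to randomize its training and query the maximizer of the result. For linear models, a suitable randomization reproduces Thompson sampling. Its analysis rests on *optimism*: with constant probability, the fitted model is at least as large as the objective at the optimum. For a nonlinear network, the distribution of the fitted model depends on the architecture, the optimizer and the local minima it encounters, and no formula for it is available.

Existing analyses avoid this difficulty in two ways. Neural Thompson sampling and its perturbed-reward variants replace the network by its linearization, which requires a width that is a high power of the horizon (Zhang et al., 2021; Jia et al., 2022; Sun et al., 2025). Oliveira (2026) treats a fixed nonlinear model by embedding it in a reproducing kernel Hilbert space (RKHS) through a kernel on its parameters. That regret bound requires global loss minimization, a finite domain and a unique optimum. Continuous domains and relabeled data are left open.

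We prove optimism without determining what training does. The policy keeps a random function frozen and trains a network on the perturbed residuals, as proposed by Osband et al. (2018). If all observations were zero, the resulting surrogate would have the same distribution as its negative. A shift of the Gaussian prior absorbs the objective. Absorbing $t$ noise terms into the label perturbations would require a shift of size $\sqrt t$, which is too large. However, the noise enters the loss only through one function of the parameters. Oliveira's kernel controls that function, and reduces the required shift to the square root of an information gain.

The resulting comparison, Theorem 4.1, holds for every first-order trainer. It yields confidence intervals from ensembles, and it bounds regret by prediction error or by excess training loss (Theorem 4.2). For analytic models, Theorem 4.3 gives regret $\widetilde O(\sqrt T)$ with polylogarithmically many units, whose weights may move anywhere in their range. The bound is nonasymptotic, uniform over objectives and valid on any domain. We then treat likelihood-free BO with data-dependent thresholds (Corollary 4.4) and learners that are not first-order methods (Theorem 5.1).

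## 2 Problem setting and background

### 2.1 Adaptive data collection

Fix a horizon $T\ge2$ and an objective $f:\mathcal X\to[-1,1]$ on a measurable space. In round $t$, the algorithm is shown a set $\mathcal X_t\subseteq\mathcal X$, which may depend on the past. BO is the case $\mathcal X_t=\mathcal X$, and contextual bandits are also included. The algorithm selects $x_t\in\mathcal X_t$ and observes $y_t=f(x_t)+\epsilon_t$, where $\epsilon_t$ is $1$-sub-Gaussian given everything that precedes it. The regret is

$$
R_T=\sum_{t=1}^T\big(f(x_t^\star)-f(x_t)\big),\qquad x_t^\star\in\operatorname*{argmax}_{x\in\mathcal X_t}f(x).
$$

We assume that all maximizers exist and are selected measurably.

Let $\mathcal F_{t-1}$ contain the past and $\mathcal X_t$, and write $\mathbb P_t,\mathbb E_t$ for conditioning on it. Within round $t$, we write $X=(x_i)_{i<t}$, $y=(y_i)_{i<t}$ and $h(X)=(h(x_i))_{i<t}$. The standard normal distribution function is $\Phi$. The letter $C$ denotes constants that may change between occurrences and are absolute unless stated otherwise.

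### 2.2 Loss functions and training

Let $g_\theta=g(\cdot,\theta)$ be a model that is differentiable in a finite-dimensional parameter $\theta\in\Theta$. For labels $v\in\mathbb R^{t-1}$, we use the squared loss with its constant term removed:

$$
L_v(\theta)=\tfrac12\|g_\theta(X)\|^2-\langle v,g_\theta(X)\rangle .
$$

**Definition 1 (Trainer).** A $(Q,\varsigma)$-trainer makes queries $\theta_1,\dots,\theta_Q\in\Theta$ and receives

$$
\big(L_v(\theta_l),\nabla L_v(\theta_l)\big)+\varsigma\zeta_l,\qquad l=1,\dots,Q,
$$

where the $\zeta_l$ are independent standard Gaussian vectors. It returns $\mathcal A(v)=g_{\hat\theta}$ for some $\hat\theta\in\Theta$. Each query and the output may be any measurable function of the earlier responses, a private random seed and the history $\mathcal F_{t-1}$.

This covers full-batch gradient descent, Adam and quasi-Newton methods, with any regularizer, initialization, warm start, restart rule or stopping rule. Convergence is not required. The noise level $\varsigma>0$ can be arbitrarily small. It prevents the trainer from amplifying negligible changes in the loss.

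## 3 RKHS view of the model and the prior

**Prior features.** The prior function is a random combination of features $\psi=(\psi_1,\dots,\psi_m)$, typically the last hidden layer of the network at initialization.

**Assumption 1 (Prior).** For a known $B\ge1$, there is $a^\star\in\mathbb R^m$ with $\|a^\star\|\le B$ such that $\bar f:=a^\star\cdot\psi$ satisfies $\|f-\bar f\|_\infty\le T^{-1/2}$.

**Model-induced RKHS.** A kernel is needed for the analysis and to set one noise level. The algorithm never evaluates it.

**Assumption 2 (Kernel).** There are a kernel $k$ with $k(x,x)\le1$ and separable RKHS $\mathcal H$, and a constant $A\ge1$, such that

$$
\sup_{\theta\in\Theta}\Big(\|g_\theta\|_{\mathcal H}^2+\sum_i\|\partial_{\theta_i}g_\theta\|_{\mathcal H}^2\Big)\le A^2,
\qquad \sum_{j=1}^m\|\psi_j\|_{\mathcal H}^2\le A^2 .
$$

The construction of Oliveira (2026, Lemma 3.1) supplies such kernels. Suppose that every $g(x,\cdot)$ lies in the unit ball of the RKHS of a kernel $k_\Theta$, and let $k(x,x')$ be the inner product of $g(x,\cdot)$ and $g(x',\cdot)$. Then the squared norms of $g_\theta$ and $\partial_{\theta_i}g_\theta$ are bounded by the diagonal values of $k_\Theta$ and $\partial_{\theta_i}\partial_{\theta_i'}k_\Theta$. These are bounded when $k_\Theta$ is twice continuously differentiable and $\Theta$ is compact.

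For $\lambda>0$, let $\gamma=\gamma(\lambda)$ be an upper bound on $\log\det(I+K/\lambda)$ over all kernel matrices $K$ of at most $T$ points. Set

$$
\beta=\sqrt{\gamma+14\log T}.
$$

**Examples.** Call $\phi:\mathcal X\times[-1,1]^M\to[-1,1]$ an *analytic unit* if the functions $\phi(x,\cdot)$ extend holomorphically to a common complex neighborhood of the cube, with a common bound. After rescaling, any finite network with analytic activations, bounded inputs and bounded weights is such a unit. Define

$$
\mathcal B(\phi)=\Big\{\int\phi(\cdot,w)\,\mu(dw):\ \mu\text{ a signed measure on }[-1,1]^M,\ \|\mu\|_{\rm TV}\le1\Big\}.
$$

For a single $\tanh$ neuron, this class contains two-layer networks of every width whose output weights have $\ell_1$ norm at most one. For a deep network, it contains every realizable objective $\phi(\cdot,w^\star)$.

**Lemma 3.1.** *For every analytic unit $\phi$, there are a kernel $k$ with $k(x,x)\le1$ and separable RKHS, and a constant $C$ depending only on $\phi$, with the following properties.*

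1. *For all $w$, $\|\phi(\cdot,w)\|_{\mathcal H}^2+\sum_i\|\partial_{w_i}\phi(\cdot,w)\|_{\mathcal H}^2\le C$. For $\lambda\le1$, one can take $\gamma=C\log^{M+1}(T/\lambda)$.*
2. *Let $m\ge C\log^{2M+1}T$, and let $w_1^0,\dots,w_m^0$ be independent and uniform on the cube. With probability at least $1-1/T$, every $f\in\mathcal B(\phi)$ satisfies Assumption 1 with $\psi_j=\phi(\cdot,w_j^0)$ and $B=2$.*

Proofs are given in Appendix B.

## 4 On the cumulative regret of arbitrarily trained models

### 4.1 Randomized policies

In round $t$, draw $\xi\sim N(0,I_m)$, $z\sim N(0,I_{t-1})$ and a uniform sign $\eta$, independently. Form a prior function, perturbed labels and residuals:

$$
p=s\,\xi\cdot\psi,\qquad \tilde y=y+\tau z,\qquad v=\tilde y-p(X). \tag{1}
$$

Then train one model and act greedily:

$$
\tilde f_t=p+\eta\,\mathcal A(\eta v),\qquad x_t\in\operatorname*{argmax}_{x\in\mathcal X_t}\tilde f_t(x). \tag{2}
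$$

We choose the parameters so that

$$
s=2B,\qquad \tau=4\beta,\qquad \lambda A^2B^2\le1,\qquad 4\lambda A^2Q\beta^2\le\varsigma^2. \tag{3}
$$

Every sufficiently small $\lambda$ is admissible, because one can always take $\gamma\le T\log(1+1/\lambda)$.

The sign $\eta$ is usually redundant. Consider gradient descent or Adam with weight decay, on a network whose linear output layer is initialized symmetrically. Negating that layer shows that $\mathcal A(-v)$ and $-\mathcal A(v)$ have the same law. In this case (2) has the law of $p+\mathcal A(v)$, the estimator of Osband et al. (2018). As they observe, for linear ridge regression the frozen function is equivalent to regularizing toward a random initialization.

### 4.2 Distribution of the generalization error

Let $\tilde f_t^0$ be the surrogate obtained by replacing $y$ with zero in (1), keeping the inputs and the trainer. Its training targets consist only of a prior draw and fresh Gaussian noise on a fixed design. Our main result compares the actual error with this function.

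**Theorem 4.1 (Symmetry of the error).** *Let Assumptions 1 and 2 and condition (3) hold, and let $\mathcal A$ be any $(Q,\varsigma)$-trainer. Given $\mathcal F_{t-1}$, the functions $\tilde f_t^0$ and $-\tilde f_t^0$ have the same law. With probability at least $1-T^{-7}$, for all $t\le T$ and all measurable sets $S$ of functions,*

$$
\mathbb P_t\big[\tilde f_t-\bar f\in S\big]\ \ge\ \Phi\Big(\Phi^{-1}\big(\mathbb P_t[\tilde f_t^0\in S]\big)-1\Big). \tag{4}
$$

*On the same event, for every $x\in\mathcal X$,*

$$
\min\Big\{\mathbb P_t\big[\tilde f_t(x)\ge\bar f(x)\big],\ \mathbb P_t\big[\tilde f_t(x)\le\bar f(x)\big]\Big\}\ \ge\ \Phi(-1)>\tfrac17. \tag{5}
$$

There is no condition on the quality of the fit. For example, train $N$ independent surrogates and widen the range of their predictions at $x$ by $T^{-1/2}$ on each side. By (5), this interval contains $f(x)$ with conditional probability at least $1-2(6/7)^N$. Poor training can make the interval wide, but it cannot invalidate it.

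*Remark 1 (The prior must cover the objective).* Some version of Assumption 1 is necessary for a guarantee that holds for all learners. Take noiseless data, let $\Psi$ be the feature matrix, and put $\Sigma=s^2\Psi\Psi^\top+\tau^2I$. Then $v\sim N(f(X),\Sigma)$. Suppose $f(X)\neq0$, and let the learner return the constant $-c\operatorname{sign}(f(X)^\top\Sigma^{-1}v)$. As $c\to\infty$, its probability of optimism tends to $\Phi(-\kappa)$, where

$$
\kappa^2=f(X)^\top\Sigma^{-1}f(X)=\min_a\Big\{\frac{\|a\|^2}{s^2}+\frac{\|f(X)-\Psi a\|^2}{\tau^2}\Big\}.
$$

A constant probability therefore requires coefficients of norm $O(s)$ with residual $O(\tau)$ on the design.

### 4.3 Approximate Thompson sampling

Let $\tilde f_t'$ be a conditionally independent copy of $\tilde f_t$, used only in the analysis. Define the prediction error at the query and the excess training loss by

$$
D_t=\min\Big\{2,\ \max\big(|\tilde f_t(x_t)-f(x_t)|,\ |\tilde f_t'(x_t)-f(x_t)|\big)\Big\},
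$$

$$
\Lambda_t=\min\Big\{T,\ \Big[\|\tilde f_t(X)-\tilde y\|^2-\min_{\|a\|\le B}\|(a\cdot\psi)(X)-\tilde y\|^2\Big]_+\Big\}.
$$

The benchmark in $\Lambda_t$ is a convex problem, so the algorithm can compute $\Lambda_t$.

**Theorem 4.2 (Regret for any trainer).** *Under the conditions of Theorem 4.1,*

$$
\mathbb E R_T\le\sqrt T+1+21\sum_{t=1}^T\mathbb E D_t \tag{6}
$$

*and*

$$
\mathbb E R_T\le C\beta^3\sqrt T+C\beta\Big(\sum_{t=1}^T\mathbb E\Lambda_t\Big)^{1/2}. \tag{7}
$$

Inequality (6) reduces optimization to prediction at the points actually queried, with no factor for the size of the domain. In (7), the power $\gamma^{3/2}$ corresponds to the $d^{3/2}$ of linear Thompson sampling. The second term is the entire cost of nonconvex optimization. It vanishes if the trained network fits at least as well as a linear fit on the prior features.

This is easy to ensure. For an analytic unit $\phi$, consider the network

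$$
g(x,\theta)=\sum_{j=1}^m a_j\phi(x,w_j),\qquad \|a\|\le \bar R:=2+4\sqrt{mT},\quad w_j\in[-1,1]^M, \tag{8}
$$

in which all of $\theta=(a,w_1,\dots,w_m)$ is trainable. Draw the initial weights $w^0$ once, uniformly, and put $\psi_j=\phi(\cdot,w_j^0)$. The prior function is then a frozen copy of the initial network with a fresh Gaussian output layer. A *safeguarded* trainer proceeds as follows.

1. Query $(0,w^0)$, and let $u$ be the response for the gradient in $a$. Minimize $\frac12\|(a\cdot\psi)(X)\|^2+\langle u,a\rangle$ over $\|a\|\le\bar R$. Call the resulting network the *probe*.
2. Train all parameters by any method, for example by Adam started from the probe.
3. Query both losses. Return the network from step 2 unless its reported loss exceeds the probe's by more than $1$, in which case return the probe.

**Theorem 4.3 (Polylogarithmic width).** *Let $\phi$ be an analytic unit, and fix $c\ge2$. Use the network (8) with $m=\lceil C\log^{2M+1}T\rceil$ units and any safeguarded $(Q,\varsigma)$-trainer with $Q\le T^c$ and $\varsigma=1/(mT)$. Then (3) can be met with $B=2$ and $\tau\le C\log^{(M+1)/2}T$, and*

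$$
\sup_{f\in\mathcal B(\phi)}\mathbb E R_T\le C\sqrt T\,\log^{3(M+1)/2}T .
$$

*The constants depend only on $\phi$ and $c$.*

For two-layer $\tanh$ networks on $\mathbb R^d$ with bounded inputs, $M=d+1$. Taking $\phi$ to be a deep analytic network covers the realizable objectives of Oliveira (2026), with no restriction on the domain or the set of maximizers. The power of $T$ is optimal in general, since two-armed bandits are a special case.

### 4.4 Likelihood-free acquisition functions

Likelihood-free BO trains a classifier on the labels $\mathbb I[y_i\ge c_t]$, where the threshold $c_t$ is recomputed from the data (Tiao et al., 2021; Song et al., 2022). Past labels then change from round to round, which is the obstacle noted by Oliveira (2026). Our argument conditions on the history in each round separately, so it requires no stability of the thresholds.

**Corollary 4.4.** *Let $f=\phi(\cdot,w^\star)$ for an analytic unit $\phi$, and let the noise be independent standard Gaussian. Let $c_t\in[-2,2]$ be any $\mathcal F_{t-1}$-measurable thresholds, such as clipped empirical quantiles. Run the method of Theorem 4.3 on the labels $(\mathbb I[y_i\ge c_t])_{i<t}$, with the probit unit*

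$$
\phi^+(x,(w,u))=\Phi\big(\phi(x,w)-2u\big).
$$

*Then the regret for $f$ satisfies $\mathbb E R_T\le C\sqrt T\log^{3(M+2)/2}T$, where $C$ depends only on $\phi$ and $c$.*

## 5 Implementation with arbitrary learners

Minibatch methods and tree ensembles inspect individual labels, so Definition 1 excludes them. On a fixed domain, repeating queries removes this restriction. Repetition keeps the number of labels small, so the label perturbations can absorb all of the noise.

Let $\mathcal A$ now be any randomized map from weighted data sets to functions. Put $\ell=\sqrt{8\log T}$, $N=\lceil14\log T\rceil$ and $s=2B$. Before epoch $j$, each earlier epoch $i$ is summarized by its point $\bar x_i$, its length $n_i$ and its mean observation $\bar y_i$. Epoch $j$ has three steps.

1. Build $N$ independent surrogates as in (1) and (2), using the inputs $\bar x_i$, the weights $n_i$ and the labels $\tilde y_i=\bar y_i+4\ell\sqrt{j/n_i}\,z_i$.
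2. Let $U_j$ be the largest value of any of these surrogates, and let $\bar x_j$ attain it.
3. Query $\bar x_j$ until the mean of the $n$ observations in this epoch is at most $U_j-30\ell^2j/\sqrt n$, or the budget ends.

Let $J$ be the number of epochs. In epoch $j$, write $\|u\|_n^2=\sum_{i<j}n_iu_i^2$, where functions are evaluated at the points $\bar x_i$.

**Theorem 5.1.** *Under Assumption 1, for every learner, with probability at least $1-C/T$,*

$$
R_T\le CJ^{3/2}\sqrt T\log T .
$$

*Suppose also that $k$ and $\psi$ are as in Assumption 2, and take $\lambda=(AB)^{-2}$. Outside an event of probability at most $C/T$, we have $J\le1+2\gamma$ whenever all outputs of $\mathcal A$ have $\mathcal H$-norm at most $A$ and all surrogates satisfy*

$$
\|\tilde f-\tilde y\|_n\le1+\min_{\|a\|\le B}\|a\cdot\psi-\tilde y\|_n .
$$

This version needs neither gradient noise nor knowledge of $\gamma$. When the fit condition holds, it trains $O((1+\gamma)\log T)$ models in total, each on $O(\gamma)$ points.

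## 6 Related work

The closest work is Oliveira (2026), from which we take the parameter-space kernel and the questions about continuous domains and relabeling. The estimator is due to Osband et al. (2018), who justify it for Gaussian linear models. Ciosek et al. (2020) show that the mean squared error of fitting prior functions bounds the Bayesian posterior variance for arbitrary fitted models. That result averages over the prior and does not give optimism or regret for a fixed objective.

Regret bounds for neural Thompson sampling and related methods rely on linearization (Zhang et al., 2021; Dai et al., 2022). At fixed regularization, the width conditions of Jia et al. (2022) and Sun et al. (2025) exceed $T^7$. Salgia et al. (2022) allow smoother activations and also require polynomial width. These papers treat ReLU-type networks, whose objective classes are larger than our analytic classes and have larger information gains.

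Outside that regime, optimism from perturbed data is known for generalized linear models (Kveton et al., 2020; Janz et al., 2024). Ishfaq et al. (2021) consider general classes and take a maximum over several fits, as we do in Section 5. They assume anti-concentration and verify it for linear classes. Liu and Wang (2023) obtain $\widetilde O(\sqrt T)$ regret for nonlinear models using a regression oracle, growth conditions on the population loss and optimization over a confidence set. The reduction to regression of Foster and Rakhlin (2020) applies to general classes with a cost that grows with the number of actions.

Several of our tools are established. The passage from optimism to regret follows Agrawal and Goyal (2013) and Abeille and Lazaric (2017). Lemma A.2 is a form of Gaussian composition (Dong et al., 2022). Sign symmetry is used for inference in linear regression by Csáji et al. (2015), and ranges of nearly median-unbiased estimates by Kuchibhotla et al. (2024). Lemma 3.1 combines kernel truncation (Vakili et al., 2021) with norming sets (Jetter et al., 1999). Fitting the output layer before fine-tuning is studied by Kumar et al. (2022), and repeated queries in BO by Calandriello et al. (2022). We are not aware of an earlier version of Theorem 4.1.

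## 7 Discussion and limitations

Our results separate exploration from training. The random prior and the label perturbations provide optimism for every trainer, and training only has to fit the data. This separation removes the need for global minimization and for linearization.

The rates remain kernel rates. We show that unrestricted feature learning preserves them, but not that it improves them. Remark 1 indicates that going beyond the prior's span would require properties of a particular learner. The logarithmic exponents grow with the size of a unit, and for models of finite smoothness the small $\lambda$ in (3) can make $\gamma$ large. We treat only the squared loss. Finally, the proofs use both the frozen prior and the label noise, so they do not cover the initialization-only policy of Oliveira (2026).

## A Auxiliary results

In round $t$, let $K$ be the kernel matrix of $X$, and write $k_x=k(\cdot,x)$. Define

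$$
V_t=\lambda I+\sum_{i<t}k_{x_i}\otimes k_{x_i},\qquad P=K(K+\lambda I)^{-1},\qquad \|u\|_P^2=u^\top Pu .
$$

Then $0\preceq P\preceq I$ and $\operatorname{tr}P\le\gamma$. Since $\|\sum_iu_ik_{x_i}\|_{V_t^{-1}}=\|u\|_P$, every $h\in\mathcal H$ satisfies

$$
|\langle h(X),u\rangle|\le\|h\|_{V_t}\|u\|_P,\qquad |h(x)|\le\|h\|_{V_t}\|k_x\|_{V_t^{-1}}. \tag{9}
$$

The determinant formula for rank-one updates gives

$$
\sum_{t=1}^T\min\big\{1,\|k_{x_t}\|_{V_t^{-1}}^2\big\}\le2\sum_{t=1}^T\log\big(1+\|k_{x_t}\|_{V_t^{-1}}^2\big)\le2\gamma. \tag{10}
$$

**Lemma A.1** (Abbasi-Yadkori, 2012, Corollary 3.6). *Suppose that, for some filtration, the inputs are predictable and the noise is adapted and conditionally $1$-sub-Gaussian. With probability at least $1-\delta$, in every round the vector $\epsilon=(\epsilon_i)_{i<t}$ satisfies*

$$
\|\epsilon\|_P^2\le\log\det(I+K/\lambda)+2\log(1/\delta).
$$

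**Lemma A.2 (Adaptive Gaussian shifts).** *Under $\mathbb Q_0$, let $Z_1,\dots,Z_n$ be independent standard Gaussian vectors, independent of a random element $U$. Under $\mathbb Q_1$, let $U$ have the same law, and let $Z_i$ have conditional law $N(\mu_i,I)$ given $(U,Z_{<i})$, where $\mu_i$ is a function of $(U,Z_{<i})$. If $\sum_i\|\mu_i\|^2\le1$ always holds, then every event $S$ satisfies*

$$
\mathbb Q_1(S)\ge\Phi\big(\Phi^{-1}(\mathbb Q_0(S))-1\big).
$$

*Proof.* Append one scalar coordinate so that $\sum_i\|\mu_i\|^2=1$, and put $Y=\sum_i\langle\mu_i,Z_i\rangle$. Successive conditioning gives $\mathbb E_{\mathbb Q_0}e^{uY-u^2/2}=1$ for all real $u$. Hence $Y\sim N(0,1)$ under $\mathbb Q_0$. The likelihood ratio is $d\mathbb Q_1/d\mathbb Q_0=e^{Y-1/2}$, so $Y\sim N(1,1)$ under $\mathbb Q_1$. By the Neyman–Pearson lemma, the event $\{Y\le\Phi^{-1}(q)\}$ minimizes $\mathbb Q_1$ among events of $\mathbb Q_0$-probability $q$. ∎

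## B Proofs of main results

### B.1 Proof of Lemma 3.1

Choose $\rho>1$ such that the product of closed Bernstein ellipses with parameter $\rho^2$ lies in the given neighborhood. A function that is holomorphic and bounded by $C_0$ on one such ellipse has $n$th Chebyshev coefficient at most $2C_0\rho^{-2n}$ in modulus (Trefethen, 2013, Theorem 8.1). Applying this in each variable gives

$$
\phi(x,w)=\sum_{\alpha\in\mathbb N_0^M}c_\alpha(x)T_\alpha(w),\qquad |c_\alpha(x)|\le C\rho^{-2|\alpha|},
$$

where the $T_\alpha$ are products of Chebyshev polynomials.

*Part 1.* Put $\varphi(x)=C_1^{-1}(\rho^{|\alpha|}c_\alpha(x))_\alpha\in\ell^2$, with $C_1$ chosen so that $\|\varphi(x)\|\le1$. Let $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$. Then

$$
\phi(x,w)=\big\langle\varphi(x),\,C_1(\rho^{-|\alpha|}T_\alpha(w))_\alpha\big\rangle .
$$

The bounds $|T_\alpha|\le1$ and $|\partial_iT_\alpha|\le\alpha_i^2$ justify termwise differentiation and give the norm estimates.

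Split $K=K'+K''$, where $K'$ uses the coordinates with $\max_i\alpha_i\le n$. Then $K'$ has rank at most $(n+1)^M$, and $\operatorname{tr}K''\le CT\rho^{-n}$. Therefore

$$
\log\det(I+K/\lambda)\le(n+1)^M\log(1+T/\lambda)+CT\rho^{-n}/\lambda .
$$

Take $n=\lceil\log_\rho(T/\lambda)\rceil$.

*Part 2.* Choose $1\le n\le C\log T$ so that truncating the expansion at degree $n$ in each variable has uniform error at most $T^{-1/2}/3$. Partition the cube into $n_0=(4Mn^2)^M$ cells of side $1/(2Mn^2)$. Every cell contains some $w_j^0$, except with probability at most $n_0e^{-m/n_0}\le1/T$.

On this event, let $\pi$ be a polynomial of degree at most $n$ in each variable. Markov's polynomial inequality gives $\|\partial_i\pi\|_\infty\le n^2\|\pi\|_\infty$. So $\pi$ varies by at most $\|\pi\|_\infty/2$ on each cell, and

$$
\|\pi\|_\infty\le2\max_j|\pi(w_j^0)| .
$$

The functional $(\pi(w_j^0))_j\mapsto\int\pi\,d\mu$ is thus well defined and has norm at most $2$ for the maximum norm. By the Hahn–Banach theorem, it is represented by some $a^\star$ with $\|a^\star\|_2\le\|a^\star\|_1\le2$. Applying it to the truncation of $\phi(x,\cdot)$ gives $|f(x)-a^\star\cdot\psi(x)|\le(1+2)T^{-1/2}/3$. ∎

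### B.2 Proof of Theorem 4.1

Call a round *regular* if its labels satisfy

$$
y=\bar f(X)+b+\epsilon,\qquad \|b\|\le2,\qquad\|\epsilon\|_P\le\beta. \tag{11}
$$

Here $b=(f-\bar f)(X)$, which has norm at most $1$. Regularity is $\mathcal F_{t-1}$-measurable. By Lemma A.1, all rounds are regular with probability at least $1-T^{-7}$. We condition on $\mathcal F_{t-1}$ throughout.

*Step 1: symmetry with zero labels.* When $y=0$, replacing $(\xi,z,\eta)$ by $(-\xi,-z,-\eta)$ preserves their joint law and leaves $\eta v$ unchanged. With the same seed and the same $\zeta_l$, the trainer returns the same $\hat\theta$. Hence $\tilde f_t^0=p+\eta g_{\hat\theta}$ changes sign.

*Step 2: splitting the noise.* Suppose now that the round is regular. Put $r=(I-P)\epsilon=\lambda(K+\lambda I)^{-1}\epsilon$. Then

$$
\|P\epsilon\|\le\beta,\qquad \Big\|\sum_ir_ik_{x_i}\Big\|_{\mathcal H}^2=r^\top Kr=\lambda\,\epsilon^\top P(I-P)\epsilon\le\lambda\beta^2 .
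$$

Define $G(\theta)=\sum_ir_i\big(g(x_i,\theta),\nabla_\theta g(x_i,\theta)\big)$. Each coordinate of $G(\theta)$ is the inner product of $\sum_ir_ik_{x_i}$ with $g_\theta$ or one of its partial derivatives. Assumption 2 therefore gives

$$
\|G(\theta)\|^2\le\lambda A^2\beta^2\qquad\text{for all }\theta\in\Theta. \tag{12}
$$

*Step 3: change of variables.* Set

$$
\xi'=\xi-\frac{a^\star}{s},\qquad z'=z+\frac{b+P\epsilon}{\tau},\qquad \zeta_l'=\zeta_l-\frac{\eta\,G(\theta_l)}{\varsigma}.
$$

Put $p'=s\,\xi'\cdot\psi=p-\bar f$ and $v'=\tau z'-p'(X)$. By (11), $v=v'+r$. The loss is affine in the labels, so the response to query $l$ equals

$$
(L_{\eta v},\nabla L_{\eta v})(\theta_l)+\varsigma\zeta_l=(L_{\eta v'},\nabla L_{\eta v'})(\theta_l)+\varsigma\zeta_l' .
$$

By induction on $l$, the actual run has the same queries and output as the zero-label run driven by the primed variables. Moreover,

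$$
\tilde f_t-\bar f=p'+\eta g_{\hat\theta}.
$$

Thus $\tilde f_t-\bar f$ is obtained from the primed variables by the same map that produces $\tilde f_t^0$ from standard Gaussian variables.

*Step 4: size of the shift.* Let $U$ consist of $\eta$ and the trainer's seed. Order the primed variables as $\xi',z',\zeta_1',\dots,\zeta_Q'$. By Step 3, $\theta_l$ is a function of $U$ and the variables preceding $\zeta_l'$. Each variable is therefore conditionally Gaussian with identity covariance. By (3), (12) and $\beta\ge2$, the squared norms of the conditional means sum to at most

$$
\frac{B^2}{s^2}+\frac{(2+\beta)^2}{\tau^2}+\frac{Q\lambda A^2\beta^2}{\varsigma^2}\le\frac34 .
$$

Lemma A.2 proves (4). By Step 1, the sets $\{h:h(x)\ge0\}$ and $\{h:h(x)\le0\}$ each have probability at least $1/2$ under the law of $\tilde f_t^0$. This gives (5). ∎

### B.3 Proof of Theorem 4.2

*From optimism to prediction error.* Fix a regular round. Let $x'$ be the point selected by $\tilde f_t'$. Write $e=\tilde f_t-f$, $e'=\tilde f_t'-f$ and $\Delta_t=f(x_t^\star)-f(x_t)$. On the event $O=\{\tilde f_t'(x_t^\star)\ge\bar f(x_t^\star)\}$, greedy selection gives

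$$
f(x_t^\star)-T^{-1/2}\le f(x')+e'(x'),\qquad f(x')+e(x')\le f(x_t)+e(x_t).
$$

Hence, on $O$,

$$
\Delta_t\le T^{-1/2}+|e'(x')|+|e(x')|+|e(x_t)| .
$$

Each of the three errors may be capped at $2$, because $\Delta_t\le2$. The two surrogates are exchangeable, so each capped error has conditional mean at most $\mathbb E_tD_t$. The event $O$ is conditionally independent of $\Delta_t$, and $\mathbb P_t[O]\ge1/7$. Multiplying by $\mathbb I[O]$, taking expectations and dividing by $\mathbb P_t[O]$ gives

$$
\mathbb E_t\Delta_t\le T^{-1/2}+21\,\mathbb E_tD_t. \tag{13}
$$

Irregular rounds contribute at most $2T\cdot T^{-7}\le1$ to the expected regret. This proves (6).

*From training loss to prediction error.* In a regular round, put $h=\tilde f_t-\bar f$ and $u=\tilde y-\bar f(X)=b+\epsilon+\tau z$. If $\Lambda_t<T$, comparison with $\bar f$ gives $\|h(X)-u\|^2\le\|u\|^2+\Lambda_t$. Expanding and using (9),

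$$
\|h\|_{V_t}^2\le2\|h\|_{V_t}\|u\|_P+\Lambda_t+\lambda\|h\|_{\mathcal H}^2 .
$$

It follows that $\|h\|_{V_t}\le W_t$, where $W_t\ge2$ is defined by

$$
W_t^2=4+4\|u\|_P^2+2\Lambda_t+2\lambda\|h\|_{\mathcal H}^2 .
$$

By (9) again, for every $x$,

$$
\min\{2,|e(x)|\}\le W_t\,\omega_t(x),\qquad \omega_t(x):=\min\{1,\|k_x\|_{V_t^{-1}}\}+2T^{-1/2}.
$$

This also holds when $\Lambda_t=T$, since the right side is then at least $2$. The same bound applies to $e'$ with a copy $W_t'$ of $W_t$. Thus $D_t\le(W_t+W_t')\,\omega_t(x_t)$.

To bound $W_t$, note that

$$
\mathbb E_t\|u\|_P^2=\|b+\epsilon\|_P^2+\tau^2\operatorname{tr}P\le20\beta^4 .
$$

Also, $\|h\|_{\mathcal H}\le\|p\|_{\mathcal H}+A+AB$ and $\mathbb E_t\|p\|_{\mathcal H}^2\le4A^2B^2$. By (3), $\lambda\,\mathbb E_t\|h\|_{\mathcal H}^2\le18$. Consequently $\mathbb E_tW_t^2\le C\beta^4+2\,\mathbb E_t\Lambda_t$ in regular rounds.

By (10), $\sum_t\omega_t(x_t)^2\le4\gamma+8\le4\beta^2$. The Cauchy–Schwarz inequality now yields

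$$
\mathbb E\sum_{t\text{ regular}}D_t\le C\beta\Big(\beta^4T+\sum_t\mathbb E\Lambda_t\Big)^{1/2}.
$$

Summing (13) over regular rounds proves (7). ∎

### B.4 Proof of Theorem 4.3

Condition on the event of Lemma 3.1(2), whose failure contributes at most $2$ to the expected regret. By Lemma 3.1(1), Assumption 2 holds with $A^2=Cm\bar R^2$. The quantities $A$, $Q$ and $1/\varsigma$ are bounded by fixed powers of $T$. Hence (3) holds with $\lambda=T^{-C}$ for a large enough constant, and then $\beta^2\le C\log^{M+1}T$.

It remains to bound $\Lambda_t$. The function minimized in step 1 is $L_{\eta v}(a,w^0)+\varsigma\langle\zeta,a\rangle$, where $\zeta\sim N(0,I_m)$. The probe is therefore within $2\bar R\varsigma\|\zeta\|$ of the best feasible output layer. Let $\zeta',\zeta''$ be the scalar noises in the two losses of step 3. Then

$$
L_{\eta v}(\hat\theta)\le\min_{\|a\|\le\bar R}L_{\eta v}(a,w^0)+2\bar R\varsigma\|\zeta\|+1+\varsigma(|\zeta'|+|\zeta''|).
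$$

For every $\theta$, we have $\|(p+\eta g_\theta)(X)-\tilde y\|^2=2L_{\eta v}(\theta)+\|v\|^2$. A comparator $a\cdot\psi$ with $\|a\|\le2$ equals $p+\eta g_\theta$ at $\theta=(\eta(a-4\xi),w^0)$. This parameter is feasible when $\|\xi\|^2\le mT$, which fails with probability at most $1/T$. Since $\Lambda_t\le T$,

$$
\mathbb E_t\Lambda_t\le1+2\big(2\bar R\varsigma\sqrt m+1+2\varsigma\big)\le C .
$$

Substituting in (7) completes the proof. ∎

### B.5 Proof of Corollary 4.4

The unit $\phi^+$ is analytic with $M+1$ parameters. For every $c'\in[-2,2]$, the function $f_{c'}=\Phi(f-c')$ belongs to $\mathcal B(\phi^+)$. On the event of Lemma 3.1(2), all these functions have approximants $\bar f_{c'}$ as in Assumption 1.

Take a grid in $[-2,2]$ with spacing $T^{-3}$. For each grid point $c'$, the variables $\epsilon_i^{c'}=\mathbb I[y_i\ge c']-f_{c'}(x_i)$ are conditionally centered and $1$-sub-Gaussian. By Lemma A.1, $\|\epsilon^{c'}\|_P\le\beta$ for all rounds and grid points, except with probability at most $(4T^3+1)T^{-7}\le1/T$.

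Each observation has conditional density at most $1/2$. Except with probability at most $1/T$, no two observations are therefore within $T^{-3}$ of each other. In that case, rounding $c_t$ to the nearest grid point $c_t'$ changes at most one label. The labels of round $t$ then have the form

$$
\bar f_{c_t'}(X)+b+\epsilon^{c_t'},\qquad\|b\|\le2,
$$

so the round is regular for the $\mathcal F_{t-1}$-measurable target $f_{c_t'}$.

The arguments of B.2–B.4 condition on one round at a time. They combine rounds only through (10), which does not involve the target. Hence

$$
\mathbb E\sum_t\big(f_{c_t'}(x_t^\star)-f_{c_t'}(x_t)\big)\le C\sqrt T\log^{3(M+2)/2}T .
$$

Finally, $|f-c_t'|\le3$, so each summand is at least $\Phi'(3)\big(f(x_t^\star)-f(x_t)\big)$. ∎

### B.6 Proof of Theorem 5.1

*A good event.* By a union bound, except with probability at most $2T^2e^{-\ell^2/2}\le1/T$, the mean noise over every interval of $n$ consecutive rounds is at most $\ell/\sqrt n$ in absolute value. Then every epoch satisfies

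$$
\sqrt{n_i}\,|\bar y_i-\bar f(\bar x_i)|\le\ell+1\le2\ell. \tag{14}
$$

Condition on the history before epoch $j$, and suppose that (14) holds for $i<j$. Set

$$
\xi'=\xi-\frac{a^\star}s,\qquad z_i'=z_i+\frac{\sqrt{n_i}\,(\bar y_i-\bar f(\bar x_i))}{4\ell\sqrt j}.
$$

The learner receives exactly the labels of the zero-label run driven by $(\xi',z')$, and $\tilde f-\bar f$ is the surrogate of that run. The squared shift is at most $1/4+1/4$. Step 1 of B.2 and Lemma A.2 therefore give (5), for any learner. The $N$ surrogates are independent, so $U_j\ge\max f-T^{-1/2}$ except with conditional probability at most $(6/7)^N\le T^{-2}$. We take a union bound over the epochs.

*Regret.* If $n_j\ge2$, the stopping condition failed after $n_j-1$ observations. Hence

$$
\max f-f(\bar x_j)\le T^{-1/2}+\frac{31\ell^2j}{\sqrt{n_j-1}} .
$$

Every epoch thus has regret at most $2+n_jT^{-1/2}+31\ell^2j\sqrt{n_j}$. Summing and using $\sum_j\sqrt{n_j}\le\sqrt{JT}$ proves the first claim.

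*Number of epochs.* By Gaussian concentration and a union bound, except with probability at most $2TNe^{-\ell^2/2}\le C/T$, every surrogate of every epoch $j$ has

$$
\|z\|\le\sqrt j+\ell,\qquad\|p\|_{\mathcal H}\le2AB(1+\ell).
$$

Together with (14), the first bound gives $\|\tilde y-\bar f\|_n\le10\ell^2j$.

Let $\tilde f$ be the surrogate attaining $U_j$, and put $h=\tilde f-\bar f$. The fit condition gives $\|h\|_n\le20\ell^2j+1$. The norm bounds give $\sqrt\lambda\,\|h\|_{\mathcal H}\le6\ell$. With $V=\lambda I+\sum_{i<j}n_ik_{\bar x_i}\otimes k_{\bar x_i}$, it follows that $\|h\|_V\le27\ell^2j$.

If epoch $j$ ends by the stopping condition, then (14) gives

$$
h(\bar x_j)=U_j-\bar f(\bar x_j)\ge\frac{28\ell^2j}{\sqrt{n_j}} .
$$

By (9), $n_j\|k_{\bar x_j}\|_{V^{-1}}^2\ge1$. Such an epoch increases $\log\det(I+K/\lambda)$ by $\log(1+n_j\|k_{\bar x_j}\|_{V^{-1}}^2)\ge\log2$. All epochs except possibly the last end in this way, so $(J-1)\log2\le\gamma$. ∎
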